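# Tight Bounds on the Overshoot of Gradient Descent for Two-Layer Linear Networks with Arbitrary Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

With a stable step size, gradient descent (GD) on linear regression never moves away from the solution. Analyses of linear networks with general initialization allow the product of the weights to overshoot by a factor $\sqrt\kappa$, where $\kappa$ is the condition number of the data, and they shrink the step size accordingly. We show that the worst-case overshoot of a two-layer network in spectral norm is $\Theta(\sqrt{\log\kappa})$. The upper bound holds for every width, initialization and data set, and a single hidden neuron attains it. For imbalanced initializations we remove $\kappa$ from both the bound and the step size. GD then recovers the dependence on the data that it has in linear regression, including an $O(1/t)$ rate that is uniform in $\kappa$. The proof rests on a maximum principle for spectrally filtered versions of the imbalance matrix.

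## 1 INTRODUCTION

Linear networks are a standard test case for how over-parametrization changes gradient-based training. A convergence proof for such a network must show that the weights do not degenerate, and that they do not grow. The first task has received most of the attention. The second is usually settled in one line: the loss decreases, so the product of the weights stays in a sublevel set. This gives the bound $p_2=(\|Y\|_F+\|E(0)\|_F)/\sigma_{\min}(X)$ of [Xu et al., 2023], where $X,Y$ are the data and $E(0)$ is the initial residual.

This bound can be $\sqrt\kappa$ times larger than both the initialization and the solution, and it dictates the step size. In linear regression no such excursion occurs. We therefore ask: *how far can the weights of a linear network actually overshoot?*

**Table 1:** Dependence on $\kappa$ when $\|X\|_2$, the initial loss, and the scales of the initialization, imbalance and solution are of order one. Entries for prior work are the best that their formulas allow. The last row also fixes the smaller of the input and output dimensions.

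| | initialization | bound on product | step size | iterations to loss $\varepsilon$ |
|---|---|---|---|---|
| [Nguegnang et al., 2021] | any | $\sqrt\kappa$ | $\kappa^{-1/2}$ | no rate |
| [Xu et al., 2023] | imbalance or margin | $\sqrt\kappa$ | $\kappa^{-1}$ | $\kappa^2\log\frac1\varepsilon$ |
| [Xu et al., 2025] | imbalance or margin | $\sqrt\kappa$ | $\kappa^{-1/2}$ initially | $\kappa^{3/2}\log\frac1\varepsilon$ |
| Theorem 3.1 | any | $\sqrt{\log\kappa}$ (tight) | $1/\sqrt{\log\kappa}$ | no rate |
| Theorem 3.2 | imbalance | $1$ | $1$ | $\min\{\kappa\log\frac1\varepsilon,\frac1\varepsilon\}$ |

**Prior work** Gradient flow (GF) conserves the imbalance between layers [Arora et al., 2018, Du et al., 2018], and [Min et al., 2022] derive exponential convergence from it. The closest works to ours are [Xu et al., 2023], who extend this to GD, and [Nguegnang et al., 2021], who prove convergence to a critical point from any initialization at any depth. Both use the sublevel-set bound, as does the sharper analysis of [Xu et al., 2025] for strongly convex losses. [Zhang and Peyré, 2026] cover all smooth Polyak–Łojasiewicz losses, with a step size that is exponentially small in $\sqrt\kappa$ in the regime of Table 1. The last two papers treat more general losses than we do.

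Better control of the trajectory is known in special regimes. [Du and Hu, 2019] match the rate of linear regression for random networks whose width grows polynomially with $\kappa$. [Azulay et al., 2021] show that certain single-output networks follow a time-warped mirror flow, which supplies a Lyapunov function.

**Paper contributions** We bound the overshoot by the square root of the number of dyadic scales in the spectrum of the data (Theorem 3.1). A matching example shows that this order is optimal (Theorem 4.1). The same example shows that step sizes larger than ours by a constant factor bring GD close to the edge of stability. For imbalanced initializations we obtain a bound, a step size and an $O(1/t)$ rate that do not involve $\sigma_{\min}(X)$ (Theorem 3.2). The method also gives a bound polylogarithmic in $\kappa$ at any fixed depth (Proposition 3.1).

**Notation** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $|\cdot|$ for the Euclidean norm, and $\operatorname{sym}(A)=A+A^\top$. The $j$-th largest eigenvalue of a symmetric matrix $A$ is $\lambda_j(A)$, taken to be $0$ if $j$ exceeds its size. A superscript $+$ marks the next iterate.

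## 2 OVERSHOOT OF GRADIENT FLOW FOR TWO-LAYER LINEAR NETWORKS

This section sets up the problem and introduces our main tool in continuous time.

Let $X\in\mathbb R^{N\times n}$ be nonzero and $Y\in\mathbb R^{N\times m}$. Put $H=X^\top X$. Let $K$ and $\mu$ be its largest and smallest positive eigenvalues, and $\kappa=K/\mu$. Let $W^*$ be any minimizer of $\|Y-XW\|_F$. Up to an additive constant, the squared loss of the network is

$$L(W_1,W_2)=\tfrac12\|X(W-W^*)\|_F^2,\qquad W=W_1W_2,\tag{1}$$

where $W_1\in\mathbb R^{n\times h}$ and $W_2\in\mathbb R^{h\times m}$. We assume nothing about $h$ or the rank of $X$, and we exclude the trivial case $L(0)=0$. With $G=H(W-W^*)$, the gradients in $W_1$ and $W_2$ are

$$U=GW_2^\top,\qquad V=W_1^\top G.\tag{2}$$

In linear regression, GF gives $W(t)-W^*=e^{-tH}(W(0)-W^*)$, so the distance to $W^*$ cannot grow. In the network, $\dot W=-W_1W_1^\top G-GW_2^\top W_2$, which mixes the eigenspaces of $H$. The imbalance $D=W_1^\top W_1-W_2W_2^\top$ is conserved, but this allows both layers to grow together.

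**Filtered imbalance** For a threshold $\theta\ge0$ and $\lambda>0$, let

$$\phi_\theta(\lambda)=\max\{1-\theta/\lambda,\,0\},\qquad \psi_\theta(\lambda)=\lambda/\max\{\lambda,\theta\},$$

and let both functions vanish at $\lambda=0$. Then

$$0\le\phi_\theta\le\psi_\theta\le1,\qquad (1-\phi_\theta(\lambda))\,\lambda=\theta\,\psi_\theta(\lambda).\tag{3}$$

Define

$$D_\theta=W_1^\top\phi_\theta(H)W_1-W_2W_2^\top,\qquad Z_\theta=W_1^\top\psi_\theta(H)W_1.$$

By equations 2 and 3, GF satisfies

$$\dot D_\theta=\theta\,\Gamma_\theta,\qquad \Gamma_\theta:=\operatorname{sym}\big(W_1^\top\psi_\theta(H)(W-W^*)W_2^\top\big).\tag{4}$$

The family $D_\theta$ runs from a conserved matrix at $\theta=0$ to the matrix we want to bound, $D_K=-W_2W_2^\top$. The following inequality holds at any point of weight space. Throughout, $\rho>0$ is any number with $\rho\ge\|W^*\|_2$.

**Lemma 2.1.** *Suppose that $\|W_1\|_2^2,\|W_2\|_2^2\le R$, that $\frac34R\le r\le R$, and that $P:=D_\theta+rI\succeq0$. Then*

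$$\Gamma_\theta\succeq\tfrac R4Z_\theta-4\rho^2I-RP.\tag{5}$$

The proof is in Appendix A. To see its use, suppose $D_\theta$ touches the barrier $-rI$ in a direction $x$, so that $Px=0$. Suppose also that $D_{\theta/2}$ respects a barrier that is higher by $\delta$. Then $x^\top Z_\theta x\gtrsim\delta$, and equation 5 pushes $D_\theta$ back once $\delta\gtrsim\rho^2/R$.

Each doubling of $\theta$ thus costs about $\rho^2/R$. After $k$ doublings the argument closes if $k\rho^2/R\lesssim R$, that is, if $R\gtrsim\rho\sqrt k$. This reasoning is modeled on the tensor maximum principle of [Hamilton, 1982]. The next section makes it rigorous for finite step sizes.

## 3 OVERSHOOT OF GRADIENT DESCENT FOR TWO-LAYER LINEAR NETWORKS

We now let $t\in\mathbb N$ and consider

$$W_1(t+1)=W_1(t)-\eta_tU(t),\qquad W_2(t+1)=W_2(t)-\eta_tV(t).$$

The step sizes $0<\eta_t\le\bar\eta$ may be chosen adaptively. Table 2 lists the quantities used below.

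**Table 2:** Notation

| SYMBOL | DEFINITION |
|---|---|
| $\beta$ | $\max_i\Vert W_i(0)\Vert_2^2$ |
| $k_X$ | number of intervals $(2^{-i-1}K,2^{-i}K]$, $i\ge0$, that contain an eigenvalue of $H$ |
| $\underline\Delta$ | $\max\{\lambda_n(D(0)),0\}+\max\{\lambda_m(-D(0)),0\}$, as in [Min et al., 2022] |
| $d$ | $\min\{n,m\}$ |
| $s_t$ | $\sum_{i<t}\eta_i$ |
| $u_t,\ v_t$ | $\sum_{i<t}\eta_i^2\Vert U(i)\Vert_F^2,\ \ \sum_{i<t}\eta_i^2\Vert V(i)\Vert_F^2$ |

### 3.1 Challenges in Discrete Time

A finite step adds a second-order term to equation 4:

$$D_\theta^+=D_\theta+\eta_t\theta\,\Gamma_\theta+\eta_t^2\big(U^\top\phi_\theta(H)U-VV^\top\big).\tag{6}$$

Likewise $D^+=D+\eta_t^2(U^\top U-VV^\top)$, so

$$-v_tI\preceq D(t)-D(0)\preceq u_tI.\tag{7}$$

Moreover, an iterate can jump over a barrier without touching it. We handle these two difficulties in turn, under the induction hypothesis

$$\bar\eta\le\frac1{8KR},\qquad \|W_1(t)\|_2^2,\ \|W_2(t)\|_2^2\le R\quad\text{for all }t<T.\tag{8}$$

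**Step 1. Controlling the drift** Following [Du et al., 2018, Nguegnang et al., 2021], we charge the second-order terms to the decrease of the loss.

**Lemma 3.1.** *If equation 8 holds and $R\ge\rho$, then*

$$L(t+1)\le L(t)-\tfrac{\eta_t}2\|\nabla L(t)\|_F^2\tag{9}$$

*for all $t<T$, and $u_T+v_T\le2\bar\eta L(0)$.*

**Step 2. Propagating the barriers** Call $0\le\theta_0\le\dots\le\theta_k\le K$ a *ladder* if no eigenvalue $\lambda$ of $H$ satisfies $\theta_{j-1}<\lambda<\theta_j/2$ for any $j\ge1$. Set

$$r_j(t)=\tfrac34R+\frac{32j\rho^2}R+4\theta_0\rho^2s_t+v_t.$$

**Lemma 3.2.** *Suppose that equation 8 holds, that $\beta\le\frac34R$, and that $(\theta_j)$ is a ladder with $r_k(T)\le R$. Then $D_{\theta_j}(t)\succeq-r_j(t)I$ for all $j\le k$ and $t\le T$.*

Jumps are excluded because equation 5 holds away from the barrier too, so one step covers only a fraction of the remaining distance. Both lemmas are proved in Appendix B.

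### 3.2 General bound on the overshoot

**Theorem 3.1** (Arbitrary initialization)**.** *For any data, width and initialization, let*

$$R\ge16\max\{\beta,\ \rho\sqrt{k_X}\},\qquad \bar\eta=\min\Big\{\frac1{8KR},\ \frac R{32L(0)}\Big\}.$$

*Then for all $t\ge0$, equation 9 holds and*

$$\|W_1(t)\|_2^2,\ \|W_2(t)\|_2^2,\ \|W(t)\|_2\le R,\qquad \lambda_1(\nabla^2L(t))\le4KR.$$

*If in addition $\sum_t\eta_t=\infty$, the iterates converge to a critical point of $L$.*

The proof is in Appendix C. Letting the step size tend to zero gives the same bounds for GF.

**Comparison with prior bounds** We have

$$k_X\le\min\{\operatorname{rank}X,\ 1+\log_2\kappa\}.$$

The factor $\sqrt\kappa$ in the sublevel-set bound is therefore replaced by $\sqrt{\log\kappa}$. In fixed dimension the bound stays finite as $\sigma_{\min}(X)\to0$. For fixed $\kappa$ it involves only spectral norms, and the dimension affects the step size only through $L(0)$.

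### 3.3 Convergence rates that survive ill-conditioning

With imbalance, few scales matter at any one time. Eigenvalues well below $1/s_t$ have had no time to act, and those well above $1/s_t$ are already fitted. The ladder only has to span the window between them.

**Theorem 3.2** (Imbalanced initialization)**.** *Assume $\underline\Delta>0$, and let*

$$k=9+\Big\lceil\log_2\Big(1+\frac{d\rho}{\underline\Delta}\Big)\Big\rceil,\qquad R\ge32\max\{\beta,\rho\sqrt k\},\qquad \bar\eta=\min\Big\{\frac1{8KR},\frac{\underline\Delta}{4L(0)}\Big\}.$$

*Then for all $t\ge1$ we have $\|W_1(t)\|_2^2,\|W_2(t)\|_2^2\le R$ and*

$$L(t)\le\min\Big\{e^{-\underline\Delta\mu s_t/2}L(0),\ \frac{2dR^2}{\underline\Delta\,s_t}\Big\}.\tag{10}$$

The proof is in Appendix C.

**Comparison with linear regression** Since $L(0)\le\frac12Kd(\beta+\rho)^2$, the theorem allows a constant step size $c/K$, where $c$ depends only on $\beta,\rho,\underline\Delta$ and $d$. With these four numbers fixed, GD reaches loss $\varepsilon$ in

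$$O\big(\min\{\kappa\log(L(0)/\varepsilon),\ K/\varepsilon\}\big)$$

iterations, uniformly over $X$. This is the classical guarantee for GD on the convex problem [Nesterov, 2004].

### 3.4 Deeper networks

**Proposition 3.1.** *For every $p\ge2$ there is a constant $C_p$ with the following property. Run GD on equation 1 with $W=W_1\cdots W_p$, any widths, and $\max_i\|W_i(0)\|_2^2\le\beta$, where $\beta>0$. Let*

$$R\ge C_p\max\big\{\beta\sqrt{\log2\kappa},\ (\rho^2\log2\kappa)^{1/p}\big\},\qquad \bar\eta=\min\Big\{\frac1{C_pKR^{p-1}},\frac\beta{2L(0)}\Big\}.$$

*Then equation 9 holds and $\|W_i(t)\|_2^2\le R$ for all $i$ and $t$.*

The proof is in Appendix D. We do not claim that this bound is tight for $p>2$.

## 4 TIGHTNESS OF THE BOUNDS

**Theorem 4.1** (Matching example)**.** *For every $k\ge2$ there are data with*

$$N=n=2k,\quad m=k,\quad K=1,\quad \kappa=2^{10}k^24^k,\quad k_X=k+1,\quad \|W^*\|_2\le\sqrt2$$

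*and the following property. For every width $h\ge1$ and every constant step size $\eta>0$, there are an initialization with $\beta=2$ and $L(0)\le10^{-3}$, and an iteration $t$, such that*

$$\lambda_1(\nabla^2L(t))\ge\|W_2(t)\|_2^2\ge Q,\qquad \|W(t)\|_2\ge Q-3,\qquad Q:=\min\Big\{\frac{\sqrt k}{160},\frac{1.9}\eta\Big\}.$$

**Tightness of the overshoot** On these instances Theorem 3.1 applies with $R=32\sqrt k$ and any $\eta\le1/(256\sqrt k)$. For all such step sizes $Q=\sqrt k/160$. Since $k=n/2=\Theta(\log\kappa)$, the worst-case overshoot has order $\sqrt{\min\{\operatorname{rank}X,\log\kappa\}}$.

**Tightness of the step size** For $\eta\le1/(256\sqrt k)$, Theorem 3.1 keeps $\eta\lambda_1(\nabla^2L)\le1/2$. For $\eta\ge304/\sqrt k$, the same quantity reaches $1.9$, near the stability threshold $2$ [Cohen et al., 2021]. It is in this sense that the step size is optimal. We do not claim that larger steps cause divergence.

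**Mechanism** The example uses one neuron, whose output vector $b$ turns through the $k$ coordinate axes at geometrically increasing speed. While $b$ is aligned with axis $j$, an input weight $a_j$ grows to about $1/|b|$. The later stages are too short for $a_j$ to decay, so $|b|^2\approx|a|^2\approx k/|b|^2$. Steering GD through a chain of stages is familiar from [Du et al., 2017], where it produces delay rather than growth. The proof is in Appendix E.

## 5 CONCLUSIONS

The weights of a two-layer linear network can overshoot, but only by the square root of the number of scales in the data. Imbalance limits how many of these scales act at once, and it restores the dependence on the data that GD has in linear regression.

Our example is asymptotic and uses a finely tuned initialization. It also has $\|W^*\|_F\approx\sqrt k$, so it leaves open whether a bound $O(\beta+\|W^*\|_F)$ holds for every initialization. The optimal dependence on $d$ and $\underline\Delta$ in Theorem 3.2 is open as well.

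## A PROOF OF LEMMA 2.1

Write $S=W_2W_2^\top$, $Z=Z_\theta$, $\phi=\phi_\theta(H)$ and $\psi=\psi_\theta(H)$. Let

$$J:=Z-S+rI=P+W_1^\top(\psi-\phi)W_1.$$

The first expression gives $J\preceq2RI$. The second, with equation 3, gives $0\preceq J\preceq P+Z$.

Fix a unit vector $x$ and put $\nu=x^\top Zx$ and $\pi=x^\top Px$. Then $|Jx|^2\le2R\,x^\top Jx\le2R(\nu+\pi)$. Since $S=rI+Z-J$,

$$x^\top ZSx=r\nu+|Zx|^2-\langle Zx,Jx\rangle\ge r\nu-\tfrac14|Jx|^2\ge\tfrac R4\nu-\tfrac R2\pi.$$

Because $\psi^2\preceq\psi$, we also have

$$|x^\top W_1^\top\psi W^*W_2^\top x|\le\rho\sqrt{R\nu}\le\tfrac R8\nu+2\rho^2.$$

Finally, $x^\top\Gamma_\theta x=2(x^\top ZSx-x^\top W_1^\top\psi W^*W_2^\top x)\ge\frac R4\nu-4\rho^2-R\pi$. □

## B PROOF OF LEMMA 3.1 AND LEMMA 3.2

*Proof of Lemma 3.1.* Write $\eta=\eta_t$ and $g^2=\|U\|_F^2+\|V\|_F^2$. Expanding equation 1 gives

$$L^+=L-\eta g^2+\eta^2\langle G,UV\rangle+\tfrac{\eta^2}2\|X(UW_2+W_1V-\eta UV)\|_F^2.\tag{11}$$

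We have $\|G\|_2\le K(R+\rho)\le2KR$. Hence

$$\langle G,UV\rangle\le KRg^2,\qquad \|UW_2+W_1V\|_F\le\sqrt{2R}\,g,\qquad \eta\|UV\|_F\le\tfrac14\sqrt R\,g.$$

Since $(\sqrt2+\frac14)^2\le3$, we obtain $L^+\le L-\eta g^2(1-\frac52\eta KR)$, which implies equation 9. Summing $\eta_t^2g^2\le2\bar\eta(L(t)-L(t+1))$ over $t<T$ bounds $u_T+v_T$. □

*Proof of Lemma 3.2.* Let $P_j(t)=D_{\theta_j}(t)+r_j(t)I$ and $\delta=32\rho^2/R$. Every $r_j(t)$ with $t\le T$ lies in $[\frac34R,R]$. Initially $P_j(0)\succeq(\frac34R-\beta)I\succeq0$.

Suppose that $P_j=P_j(t)\succeq0$ for all $j$ and some $t<T$. Then Lemma 2.1 applies at each $\theta_j$. The increase of $v_t$ absorbs the term $-\eta_t^2VV^\top$ in equation 6, so

$$P_j^+\succeq P_j+\eta_t\theta_j\Gamma_{\theta_j}+4\eta_t\theta_0\rho^2I.\tag{12}$$

For $j=0$, equations 5 and 12 give $P_0^+\succeq(1-\eta_t\theta_0R)P_0\succeq0$.

For $j\ge1$, every eigenvalue $\lambda$ of $H$ satisfies

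$$\phi_{\theta_{j-1}}(\lambda)-\phi_{\theta_j}(\lambda)\le2\psi_{\theta_j}(\lambda).\tag{13}$$

Indeed, the left side vanishes if $\lambda\le\theta_{j-1}$. Otherwise $\lambda\ge\theta_j/2$, and the right side is at least $1$.

It follows that $P_{j-1}-P_j\preceq2Z_{\theta_j}-\delta I$. As $P_{j-1}\succeq0$,

$$2Z_{\theta_j}\succeq\delta I-P_j.\tag{14}$$

Substituting this into equation 5 gives

$$\Gamma_{\theta_j}\succeq\big(\tfrac{R\delta}8-4\rho^2\big)I-\tfrac98RP_j=-\tfrac98RP_j.$$

By equation 12, $P_j^+\succeq(1-\frac98\eta_tKR)P_j\succeq0$. □

## C PROOF OF THEOREM 3.1 AND THEOREM 3.2

In both proofs we assume equation 8 for some $T\ge1$ and bound the weights at iteration $T$. The hypothesis holds for $T=1$.

Lemma 3.1 gives $u_T+v_T\le R/16$ in both cases. For Theorem 3.2 this follows from $u_T+v_T\le\underline\Delta/2\le\beta$. It then suffices to show

$$\|W_2(T)\|_2^2\le\tfrac78R+v_T,\tag{15}$$

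because equation 7 gives $\|W_1(T)\|_2^2\le\|W_2(T)\|_2^2+\beta+u_T\le R$.

*Proof of Theorem 3.1.* Take $k=k_X$ and $\theta_0=0$. Let $\theta_1<\dots<\theta_k=K$ be the right endpoints of the intervals counted by $k_X$. This is a ladder, and $32k\rho^2/R\le R/8$, so $r_k(T)\le\frac78R+v_T\le R$. Since $D_K=-W_2W_2^\top$, Lemma 3.2 gives equation 15. The bounds on the weights and equation 9 follow for all $t$.

The second derivative of $L$ in a unit direction $(E_1,E_2)$ is

$$\|X(E_1W_2+W_1E_2)\|_F^2+2\langle G,E_1E_2\rangle\le2KR+\|G\|_2\le4KR.\tag{16}$$

For convergence we use the following result of [Absil et al., 2005]. A bounded sequence $(z_t)$ converges if, for an analytic function $f$ and some $c>0$,

- $f(z_t)-f(z_{t+1})\ge c\,|\nabla f(z_t)|\,|z_{t+1}-z_t|$ for all $t$, and
- $f(z_{t+1})=f(z_t)$ implies $z_{t+1}=z_t$.

Equation 9 gives both conditions with $c=1/2$. It also gives $\sum_t\eta_t\|\nabla L(t)\|_F^2<\infty$, so the limit is critical when $\sum_t\eta_t=\infty$. □

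*Proof of Theorem 3.2.* First, **we prove equation 10 at iteration $T$**. For $t<T$, equation 7 gives

$$W_1^\top W_1\succeq D(0)-v_tI,\qquad W_2W_2^\top\succeq-D(0)-u_tI.$$

By Weyl's inequality, $\lambda_n(W_1W_1^\top)+\lambda_m(W_2^\top W_2)\ge\underline\Delta-u_t-v_t\ge\underline\Delta/2$. Thus $\|\nabla L\|_F^2\ge\frac12\underline\Delta\|G\|_F^2$, and

$$L^+\le L-\tfrac14\eta_t\underline\Delta\|G\|_F^2.$$

The inequality $\|G\|_F^2\ge2\mu L$ now gives the exponential bound.

Next, $\langle G,W-W^*\rangle=2L$ and $\|W-W^*\|_F^2\le d(R+\rho)^2\le2dR^2$, so $\|G\|_F^2\ge2L^2/(dR^2)$. Unless $L^+=0$, this yields

$$\frac1{L^+}\ge\frac1L+\frac{\eta_t\underline\Delta}{2dR^2}.$$

Summing over $t<T$ gives $s_TL(T)\le2dR^2/\underline\Delta$.

Then, **we prove equation 15**. Take $\theta_j=\min\{K,\,2^{j-1}/(\rho s_T)\}$ for $0\le j\le k$. This is a ladder because $\theta_j/2\le\theta_{j-1}$. We have $32k\rho^2/R\le R/32$ and $4\theta_0\rho^2s_T\le2\rho\le R/16$. Therefore $r_k(T)\le\frac{27}{32}R+v_T\le R$. With $\phi=\phi_{\theta_k}(H)$, Lemma 3.2 gives, at iteration $T$,

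$$W_2W_2^\top\preceq\big(\tfrac{27}{32}R+v_T\big)I+W_1^\top\phi W_1.\tag{17}$$

If $\theta_k=K$, then $\phi=0$ and we are done. Otherwise, $\phi_\theta(\lambda)\le\lambda/(4\theta)$ implies

$$\|\phi^{1/2}(W-W^*)\|_F^2\le\frac{L(T)}{2\theta_k}=\frac{\rho s_TL(T)}{2^k}\le\frac{2d\rho R^2}{2^k\underline\Delta}\le\frac{R^2}{256}.$$

Hence $\|\phi^{1/2}W\|_2\le\rho+R/16\le R/8$.

Let $x$ be a unit top eigenvector of $W_2W_2^\top$, with eigenvalue $q$. We may assume $q\ge\frac34R$. Since $W_1x=WW_2^\top x/q$,

$$x^\top W_1^\top\phi W_1x\le\|\phi^{1/2}W\|_2^2/q\le R/48.$$

Equation 17 now gives equation 15, because $\frac{27}{32}+\frac1{48}<\frac78$. □

## D PROOF OF PROPOSITION 3.1

Here $c$ and $C$ denote positive constants that depend only on $p$, and $C_p$ is chosen last. Assume $\|W_i(t)\|_2^2\le R$ for all $i$ and all $t<T$.

**Descent and drift.** For large $C_p$ we have $\rho\le R^{p/2}$, so a step moves each layer by at most $2\bar\eta KR^{p-1/2}\le\sqrt R$ in spectral norm. On the convex set where all $\|W_i\|_2\le2\sqrt R$, the Hessian of $L$ is at most $CKR^{p-1}$. This gives equation 9 for $t<T$, and hence $\sum_{t<T}\eta_t^2\|\nabla L(t)\|_F^2\le\beta$. As in equation 7, for $t\le T$,

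$$\|W_i^\top W_i-W_{i+1}W_{i+1}^\top\|_2\le2\beta.\tag{18}$$

Put $F_i=W_i\cdots W_p$. For $t<T$, downward induction on $i$ gives

$$\|F_iF_i^\top-(W_iW_i^\top)^{p-i+1}\|_2\le C\beta R^{p-i}.$$

The inductive step replaces $F_{i+1}F_{i+1}^\top$ by $(W_{i+1}W_{i+1}^\top)^{p-i}$, and then by $(W_i^\top W_i)^{p-i}$ using equation 18. In particular, $F=F_2$ and $S=W_2W_2^\top$ satisfy $\|FF^\top-S^{p-1}\|_2\le C\beta R^{p-2}$.

**Filters.** For $\theta>0$ we now use $\phi_\theta(\lambda)=\psi_\theta(\lambda)=\lambda/(\lambda+\theta)$, and we keep $\phi_0,\psi_0$ unchanged. Equation 3 still holds. The gradients $U,V$ in $W_1,W_2$ satisfy $U=GF^\top$ and $VW_2^\top=W_1^\top U$. So equation 6 holds with

$$\Gamma_\theta=\operatorname{sym}\big(W_1^\top\psi_\theta(H)(W-W^*)F^\top\big).$$

Take $\theta_0=0$ and $\theta_j=2^{j-1}\mu$, up to the first $k$ with $\theta_k\ge32K$. Then $k\le7+\log_2\kappa$, $\theta_k\le64K$, and equation 13 holds.

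**Barriers.** In the notation of Appendix A we now have $S-rI=Z-P$ and $0\preceq P\preceq2RI$. Hence

$$S^{p-1}=r^{p-1}I+\Theta(Z-P),\qquad 0\preceq\Theta:=\sum_{i=0}^{p-2}r^{p-2-i}S^i\preceq pR^{p-2}I.$$

Completing the square gives

$$x^\top ZS^{p-1}x\ge r^{p-1}\nu-\tfrac14\langle Px,\Theta Px\rangle\ge R^{p-1}(c\nu-C\pi).$$

The remaining terms of $\frac12x^\top\Gamma_\theta x$ have absolute value at most $\sqrt\nu\,(C\beta R^{p-3/2}+\rho R^{(p-1)/2})$. By Young's inequality,

$$\Gamma_\theta\succeq R^{p-1}(cZ-CP-C\delta_0I),\qquad \delta_0:=\beta^2/R+\rho^2/R^{p-1}.$$

Use the barriers $r_j(t)=\frac34R+j\delta+v_t$ with $\delta=2C\delta_0/c$. For large $C_p$ we have $k\delta\le R/8$ and $r_k(T)\le\frac78R+\beta\le R$. Equation 14 then gives $\Gamma_{\theta_j}\succeq-(C+c)R^{p-1}P_j$ for $j\ge1$. Since $\eta_t\theta_jR^{p-1}\le64/C_p$, equation 12 shows that every $P_j$ stays positive semidefinite up to iteration $T$.

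Finally, $\phi_{\theta_k}(H)\preceq I/32$. With equation 18 this gives, at iteration $T$,

$$S\preceq\big(\tfrac78R+\beta\big)I+\tfrac1{32}(S+2\beta I).$$

Using equation 18 again, every layer satisfies $\|W_i(T)\|_2^2\le\frac{28}{31}R+C\beta\le R$. □

## E PROOF OF THEOREM 4.1

For $1\le j\le k$, let $c_j=2^{-12}4^{j-k}$ and $\mu_j=c_j/k^2$. Set

$$X=\operatorname{diag}(\sqrt{\mu_1},\dots,\sqrt{\mu_k},1,\dots,1),\qquad W^*=\begin{pmatrix}I_k\\ \operatorname{diag}(\sqrt{c_j})\end{pmatrix},\qquad Y=XW^*.$$

These data have the stated parameters. Neurons initialized at zero stay at zero, so we may take $h=1$. Setting $E_2=0$ in the second derivative in equation 16 shows that $\lambda_1(\nabla^2L)\ge\|W_2\|_2^2$.

Write $W_1$ as the column $(a,z)$ and $W_2=b^\top$, where $a,z,b\in\mathbb R^k$. With $q=|b|^2$ and $M=\sum_j\mu_ja_j^2+|z|^2$, GD reads

$$\begin{aligned}a_j^+&=a_j+\eta\mu_j(b_j-qa_j),\\ z_j^+&=z_j+\eta(\sqrt{c_j}\,b_j-qz_j),\\ b_j^+&=b_j+\eta(\mu_ja_j+\sqrt{c_j}\,z_j-Mb_j).\end{aligned}\tag{19}$$

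We consider the family of initializations

$$b_j>0,\qquad |b|^2=2,\qquad a=0,\qquad z_j=\sqrt{c_j}\,b_j/2.$$

Each has $\beta=2$ and $2L(0)\le\sum_j(\mu_j+c_j)\le10^{-3}$. If $Q\le2$, then $t=0$ proves the theorem. So assume $Q>2$. Then $\eta<1$, $k>10^5$ and $2L(0)\le4\cdot10^{-4}$.

**Step 1. Invariants.** Put $\zeta=10^{-3}$, $x_j=\mu_ja_j/b_j$ and $y_j=qz_j/(\sqrt{c_j}\,b_j)$. We claim that if $q<Q$ at all iterations before $t$, then at iteration $t$

$$b_j>0,\qquad 0\le a_j\le1,\qquad x_j\le\zeta,\qquad |y_j-1|\le\tfrac1{10},\tag{20}$$

$$L(t)+\tfrac\eta{50}\textstyle\sum_{i<t}\|\nabla L(i)\|_F^2\le L(0).\tag{21}$$

Equation 21 gives $u_t+v_t\le0.01$. By equation 7 it therefore implies

$$1\le q-|a|^2-|z|^2\le3.\tag{22}$$

The claim holds at $t=0$. Assume it at an iteration where $q<Q$, so that $\eta\le\eta q<1.9$.

We have $M\le\sum_j\mu_j+1.21c_k\le4\cdot10^{-4}$, and $\|G\|_2\le\sqrt{2L(0)}\le0.02$. Thus $|XW_1|=\sqrt M\le0.02$ and $\eta|U|\le0.04$. The norm in equation 11 is then at most $\sqrt q\,|U|+0.06|V|$, so

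$$L^+\le L-\eta g^2\big(1-\tfrac{\eta q}2-0.012\big)\le L-\tfrac\eta{50}g^2.$$

This preserves equation 21.

Next, $b_j^+=\chi_jb_j$, where

$$\chi_j=1+\eta(\gamma_j-M)\in[1-\eta\zeta,\ 1+2\eta\zeta],\qquad \gamma_j=x_j+c_jy_j/q.$$

So $b_j^+>0$. Also, $a_j^+$ is a convex combination of $a_j$ and $b_j/q\in[0,1]$.

We have $x_j^+\le(x_j+\eta\mu_j^2)/\chi_j$ and $\chi_j\ge1+\eta(x_j-\zeta/2)$. Hence $x_j^+\le\zeta$, because

$$\zeta\chi_j-x_j-\eta\mu_j^2\ge(\zeta-x_j)(1-\eta\zeta)+\eta(\zeta^2/2-\mu_j^2)\ge0.$$

Finally,

$$y_j^+=\frac{q^+}{q\chi_j}\big[1+(1-\eta q)(y_j-1)\big].$$

The prefactor is within $6\eta\zeta$ of $1$, and $|1-\eta q|\le1-\eta/10$. So $|y_j^+-1|\le\frac1{10}-\frac\eta{100}+6.6\eta\zeta\le\frac1{10}$. This proves the claim.

If some trajectory of the family reaches $q\ge Q$, then equation 22 gives $\|W\|_2\ge Q-3$ at the first such iteration, and the theorem follows. Suppose, for a contradiction, that $q<Q$ forever on every trajectory of the family.

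**Step 2. Higher coordinates overtake lower ones.** Introduce the clock $\sigma_t=\eta\sum_{i<t}q(i)$, whose increments lie in $[\eta,2]$. Let $f_j(\sigma)$ be the piecewise linear function with $f_j(\sigma_t)=\log b_j(t)$. Its slopes have absolute value at most $1$, and it changes by at most $2\zeta$ on each piece. All derivatives below are right derivatives.

Call $j$ *active* at $\sigma$ if $f_j(\sigma)\ge\max_if_i(\sigma)-\frac12\log k$. We claim that

$$j\text{ active and }l>j\quad\Longrightarrow\quad f_l'-f_j'\ge k\mu_l.\tag{23}$$

Let $\sigma\in[\sigma_t,\sigma_{t+1})$. Since $\max_ib_i(t)\ge k^{-1/2}$, an active $j$ has $b_j(t)\ge1/(2k)$. Hence $x_j\le2k\mu_j\le k\mu_l/2$. Using $c_l=k^2\mu_l$ and $q\le\sqrt k/160$,

$$\gamma_l-\gamma_j\ge\frac{0.9c_l-1.1c_j}q-\frac{k\mu_l}2\ge\frac{c_l}{2q}.$$

As $\chi_l\le2$, we get $f_l'-f_j'=\log(\chi_l/\chi_j)/(\eta q)\ge c_l/(4q^2)\ge k\mu_l$.

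**Step 3. Choosing the initialization.** Let $\omega_0=0$ and $\omega_j=\omega_{j-1}+3/\mu_j$. We arrange for coordinate $j$ to be the largest on $[\omega_{j-1},\omega_j]$.

Every $\xi\in\mathbb R^{k-1}$ determines a member of the family, continuously, through $\xi_j=f_{j+1}(0)-\max_{i\le j}f_i(0)$. Define

$$\Phi_j(\xi)=f_{j+1}(\omega_j)-\max_{i\le j}f_i(\omega_j),\qquad 1\le j<k.$$

The map $\Phi$ involves a bounded number of iterations and is continuous. The slope bound gives $|\Phi_j(\xi)-\xi_j|\le2\omega_k$. So $\xi\mapsto\xi-\Phi(\xi)$ maps the cube $[-2\omega_k,2\omega_k]^{k-1}$ into itself. By Brouwer's theorem, $\Phi(\xi)=0$ for some $\xi$, which we now fix.

For $1\le j<k$, let $\Lambda_j=\max_{i>j}f_i-\max_{i\le j}f_i$. Whenever $\Lambda_j\le\frac12\log k$, every index attaining the second maximum is active, so equation 23 gives $\Lambda_j'\ge k\mu_{j+1}$. Thus $\Lambda_j$ has at most one zero, and it is negative before that zero and positive after it.

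We show by downward induction that the zero is $\omega_j$. For $j=k-1$ this is the equation $\Phi_{k-1}=0$. If it holds for $j+1$, then $\Lambda_{j+1}(\omega_j)<0$. Together with $\Phi_j=0$, this says that $f_{j+1}(\omega_j)>f_i(\omega_j)$ for all $i>j+1$. Hence $\Lambda_j(\omega_j)=\Phi_j=0$.

It follows that $f_j=\max_if_i$ on $[\omega_{j-1},\omega_j]$ for every $1\le j\le k$.

**Step 4. Accumulation.** Let $I_j$ be the middle third of $[\omega_{j-1},\omega_j]$, which has length $1/\mu_j$. On $I_j$ we have $f_j-f_i\ge\frac12\log k$ for every $i\ne j$:

- If $i>j$, integrating $\Lambda_j'\ge k\mu_{j+1}$ back from $\omega_j$ gives $f_i-f_j\le\Lambda_j\le-k$.
- If $i<j$, then $f_j-f_i\ge0$ at $\omega_{j-1}$. By equation 23, on $[\omega_{j-1},\omega_j]$ its slope is at least $k\mu_j$ whenever it is at most $\frac12\log k$.

So whenever $\sigma_t\in I_j$ we have $q\le2b_j^2$, and hence $b_j/q\ge(2Q)^{-1/2}$.

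Let $T$ be the last iteration with $\sigma_T\le\omega_k$, and put $\ell_t=\sigma_{t+1}-\sigma_t$. Unrolling equation 19 gives

$$a_j(T)=\sum_{t<T}\mu_j\ell_t\,\frac{b_j(t)}{q(t)}\prod_{t<i<T}(1-\mu_j\ell_i).$$

All terms are positive. Keep those with $[\sigma_t,\sigma_{t+1}]\subset I_j$. Their lengths $\ell_t$ sum to at least $1/\mu_j-4\ge1/(2\mu_j)$.

Since $\omega_k-\omega_{j-1}\le4/\mu_j$, each kept term has $\sigma_T-\sigma_t\le3/\mu_j$. Its product is therefore at least $e^{-4}$, because $1-w\ge e^{-4w/3}$ for $0\le w\le\frac18$. Thus $a_j(T)\ge e^{-4}/(2\sqrt{2Q})$ for every $j$.

By equation 22,

$$Q>q(T)\ge|a(T)|^2\ge\frac{k\,e^{-8}}{8Q}.$$

This gives $Q>\sqrt k/155$, which contradicts $Q\le\sqrt k/160$. □
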